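# A Short Correctness Proof for the $\mathcal{FL}_o$wer Subsumption Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Description Logic $\mathcal{FL}_0$ builds concepts from conjunction and value restriction. Baader, Koopmann, Michel, Turhan, and Zarrieß showed that the algorithm underlying the $\mathcal{FL}_o$wer reasoner decides subsumption between concept names w.r.t. general $\mathcal{FL}_0$ TBoxes in normal form. Their proof uses the theory of least functional models and unravels the computed tree. In this paper, we prove the same theorem, for the same algorithm, directly from the semantics. Soundness follows from the distributivity and monotonicity of value restrictions. Completeness follows from an explicit model whose domain consists of all role words that are not blocked. We also answer a question left open by Baader et al.: on a family of TBoxes with $O(n^2)$ symbols, every run of the algorithm takes at least $2^{2^n}-1$ steps.

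**Keywords:** Description Logics, Subsumption, Value Restrictions, Blocking

## 1 Introduction

Description Logics (DLs) (Baader et al. 2017) describe the notions of an application domain by concepts, and relate these concepts by general concept inclusions (GCIs), which are collected in a TBox. In the DL $\mathcal{FL}_0$, concepts are formed using conjunction ($\sqcap$) and value restriction ($\forall r.C$). For example, the GCIs $\mathit{Certified}\sqsubseteq\forall\mathit{part}.\mathit{Tested}$ and $\forall\mathit{part}.\mathit{Tested}\sqsubseteq\mathit{Safe}$ say that certified devices have only tested parts, and that whatever has only tested parts is safe. They imply that $\mathit{Certified}$ is subsumed by $\mathit{Safe}$.

Deciding such subsumptions w.r.t. general $\mathcal{FL}_0$ TBoxes is ExpTime-complete (Baader et al. 2005; Hofmann 2005). Henne et al. (2026) recently gave another proof of the upper bound, based on pushdown games. A dedicated practical algorithm was introduced by Michel et al. (2019), developed further by Baader et al. (2022), and implemented in the $\mathcal{FL}_o$wer reasoner. It works on TBoxes in normal form, grows a labeled tree by using GCIs as rules, and blocks nodes whose label is repeated.

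The main theorem of Baader et al. (2022) states that this algorithm is sound and complete. Both directions of their proof pass through *functional* models, in which every element has exactly one successor for each role. For soundness, the tree is embedded into the least functional model, whose existence and connection to subsumption are taken from Baader et al. (2018). For completeness, the tree is unraveled into a functional model along a recursively defined map, with a dummy node standing in for missing successors.

In this paper, we give a self-contained proof that needs neither of these constructions. It rests on two observations:

1. Every entry $A$ in the label of a node $\sigma$ records a consequence $A_0\sqsubseteq\forall\sigma.A$ of the TBox, where $A_0$ is the input concept name.
2. The final tree yields a model of the TBox as follows. Give the empty label to all role words outside the tree, discard the blocked nodes, and let the $r$-successors of $\sigma$ be *all* remaining words that have the same label as $\sigma r$.

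Both observations have precursors. The representation of $\mathcal{FL}_0$ concepts by role words goes back to Nebel (1990). Baader et al. (2022) mention the first observation as an intuition after their proof, whereas here it is the entire soundness argument. The second is a variant of the classical technique of redirecting edges from blocked nodes to their blockers (Buchheit et al. 1993; Baader et al. 2017, Chapter 4). Applied to the tree alone, this technique fails, since a missing successor makes value restrictions on left-hand sides vacuously true. Keeping the words outside the tree removes this obstacle. Termination is shown by the usual pigeonhole argument, which Baader et al. also use.

The next section fixes the notation. Section 3 states the algorithm and proves that it terminates and is sound and complete. Section 4, which the correctness proof does not need, adapts a counter construction of Motik et al. (2009) to show that the algorithm takes doubly exponentially many steps in the worst case.

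## 2 Preliminaries on $\mathcal{FL}_0$

**Syntax.** Let $\mathsf{N_C}$ and $\mathsf{N_R}$ be disjoint sets of *concept names* and *role names*. *Concepts* are obtained from concept names by forming $C\sqcap D$ and $\forall r.C$ for $r\in\mathsf{N_R}$. A *GCI* is an expression $C\sqsubseteq D$ with concepts $C,D$, and a *TBox* consists of finitely many GCIs. For a word $\sigma=r_1\cdots r_m\in\mathsf{N_R^*}$, the concept $\forall\sigma.C$ is $\forall r_1.\cdots\forall r_m.C$. In particular, $\forall\epsilon.C$ is $C$.

**Semantics.** An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$. It assigns a subset $A^{\mathcal I}$ of the domain to each concept name $A$, and a binary relation $r^{\mathcal I}$ on the domain to each role name $r$. We set $(C\sqcap D)^{\mathcal I}=C^{\mathcal I}\cap D^{\mathcal I}$, and $(\forall r.C)^{\mathcal I}$ is the set of elements all of whose $r^{\mathcal I}$-successors lie in $C^{\mathcal I}$. A *model* of a TBox $\mathcal T$ is an interpretation with $C^{\mathcal I}\subseteq D^{\mathcal I}$ for all $C\sqsubseteq D\in\mathcal T$. We write $C\sqsubseteq_{\mathcal T}D$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$ holds in every model of $\mathcal T$.

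It is immediate from these definitions that value restrictions distribute over conjunction and are monotone:

$$(\forall\sigma.(C\sqcap D))^{\mathcal I}=(\forall\sigma.C)^{\mathcal I}\cap(\forall\sigma.D)^{\mathcal I},\tag{1}$$

$$C\sqsubseteq_{\mathcal T}D\quad\text{implies}\quad\forall\sigma.C\sqsubseteq_{\mathcal T}\forall\sigma.D.\tag{2}$$

**Normal form.** A concept is in *normal form* if it is a non-empty conjunction of concepts $\forall\rho.A$ with $A\in\mathsf{N_C}$ and $\rho\in\mathsf{N_R}\cup\{\epsilon\}$. A TBox is in normal form if both sides of each of its GCIs are. As in Baader et al. (2022), the algorithm takes such a TBox and two concept names as input. Arbitrary $\mathcal{FL}_0$ subsumption problems are brought into this format by the standard introduction of fresh names for subconcepts.

## 3 Correctness of the Subsumption Algorithm for General TBoxes

Throughout this section, $\mathcal T$ is a TBox in normal form, $\mathsf{N_C}$ and $\mathsf{N_R}$ are the finite sets of names occurring in it, and $A_0,B_0\in\mathsf{N_C}$. We fix an arbitrary strict total order $\prec$ on $\mathsf{N_R^*}$ in which shorter words precede longer ones. The following three definitions describe the algorithm of Baader et al. (2022, Section 3), where trees are called partial functional interpretations.

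**Definition 3.1.** A *tree* $\mathcal Y$ consists of a finite, non-empty, prefix-closed subset of $\mathsf{N_R^*}$, whose elements are its *nodes*, and a *label* $\mathcal Y(\sigma)\subseteq\mathsf{N_C}$ for each node $\sigma$. For all other words, we put $\mathcal Y(\sigma)=\emptyset$.

A word $\sigma$ *matches* a concept $C$ in normal form if $A\in\mathcal Y(\sigma\rho)$ for every conjunct $\forall\rho.A$ of $C$. It *violates* $C\sqsubseteq D$ if it matches $C$ but not $D$.

**Definition 3.2.** By induction along $\prec$, a node $\sigma$ is *blocked* iff

- some non-blocked node $\omega\prec\sigma$ has the same label as $\sigma$ (*direct blocking*), or
- some proper prefix of $\sigma$ is blocked (*indirect blocking*).

Thus, the root $\epsilon$ is never blocked, and neither is any word outside the tree.

**Definition 3.3.** A *step* chooses a non-blocked node $\sigma$ and a GCI $C\sqsubseteq D\in\mathcal T$ violated by $\sigma$, and *applies* the GCI at $\sigma$: for each conjunct $\forall\rho.A$ of $D$, it makes $\sigma\rho$ a node, if necessary, and adds $A$ to its label. A tree is *complete* if no step is possible.

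The algorithm $\mathrm{Subs}(A_0,B_0,\mathcal T)$ starts with the single node $\epsilon$, labeled $\{A_0\}$. It performs steps, in any order, until it reaches a complete tree $\mathcal Y$. It then answers "yes" if $B_0\in\mathcal Y(\epsilon)$, and "no" otherwise. Labels only grow during a run, but blocking always refers to the current tree and can therefore be undone.

We begin with termination.

**Lemma 3.1.** *Every run has at most $|\mathcal T|\cdot(|\mathsf{N_R}|+1)^{2^{|\mathsf{N_C}|}}$ steps, where $|\mathcal T|$ is the number of GCIs.*

*Proof.* When a GCI is applied at $\sigma$, no prefix of $\sigma$ is blocked. These prefixes thus have pairwise distinct labels, which gives $|\sigma|<2^{|\mathsf{N_C}|}$. Each GCI is applied at most once at each such word, since the word matches its right-hand side from then on. ∎

The next lemma yields soundness.

**Lemma 3.2.** *In every tree $\mathcal Y$ of a run, $A\in\mathcal Y(\sigma)$ implies $A_0\sqsubseteq_{\mathcal T}\forall\sigma.A$.*

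*Proof.* This holds for the initial tree. Suppose that it holds before $C\sqsubseteq D$ is applied at $\sigma$. As $\sigma$ matches $C$, we have $A_0\sqsubseteq_{\mathcal T}\forall\sigma\rho.A$ for all conjuncts $\forall\rho.A$ of $C$. By (1) and (2),

$$A_0\sqsubseteq_{\mathcal T}\forall\sigma.C\sqsubseteq_{\mathcal T}\forall\sigma.D.$$

By (1), this is the claim for the entries added by the step. ∎

For completeness, we read off a model from the final tree.

**Lemma 3.3.** *Let $\mathcal Y$ be a complete tree, and let $U$ be the set of all words in $\mathsf{N_R^*}$ other than its blocked nodes. Then the following interpretation is a model of $\mathcal T$:*

$$\Delta^{\mathcal I}=U,\qquad A^{\mathcal I}=\{\sigma\in U\mid A\in\mathcal Y(\sigma)\},\qquad r^{\mathcal I}=\{(\sigma,\omega)\in U\times U\mid\mathcal Y(\omega)=\mathcal Y(\sigma r)\}.$$

*Proof.* Every $\sigma\in U$ has an $r^{\mathcal I}$-successor. If $\sigma r\in U$, take $\sigma r$. Otherwise, $\sigma r$ is a blocked child of a non-blocked node. It is then blocked directly, and we take its blocker.

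All $r^{\mathcal I}$-successors of $\sigma$ have the label $\mathcal Y(\sigma r)$, so $\sigma\in(\forall r.A)^{\mathcal I}$ iff $A\in\mathcal Y(\sigma r)$. Hence, for $C$ in normal form, $\sigma\in C^{\mathcal I}$ iff $\sigma$ matches $C$.

It remains to note that no $\sigma\in U$ violates a GCI of $\mathcal T$. For nodes, this holds because $\mathcal Y$ is complete. A word outside the tree matches no concept, since it and all its children have empty labels. ∎

We obtain Theorem 3.1 of Baader et al. (2022), together with their termination result.

**Theorem 3.1.** *Let $\mathcal T$ be an $\mathcal{FL}_0$ TBox in normal form, and let $A_0,B_0$ be concept names occurring in it. Every run of $\mathrm{Subs}(A_0,B_0,\mathcal T)$ terminates, and it answers "yes" iff $A_0\sqsubseteq_{\mathcal T}B_0$.*

*Proof.* By Lemma 3.1, the run ends in a complete tree $\mathcal Y$. If $B_0\in\mathcal Y(\epsilon)$, then $A_0\sqsubseteq_{\mathcal T}B_0$ by Lemma 3.2. Otherwise, $\epsilon\in A_0^{\mathcal I}\setminus B_0^{\mathcal I}$ in the model $\mathcal I$ of Lemma 3.3. ∎

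This finishes the correctness proof. The following example shows why $U$ includes the words outside the tree.

**Example 3.1.** Let $\mathcal T=\{A_0\sqsubseteq\forall r.A_0,\ \forall s.A_0\sqsubseteq B_0\}$. After one step, the tree has the nodes $\epsilon$ and $r$, both labeled $\{A_0\}$. Since $r$ is blocked, the algorithm stops and answers "no".

Deleting $r$ and redirecting its incoming edge to $\epsilon$ does not give a model: $\epsilon$ would have no $s$-successor, and would thus belong to $\forall s.A_0$ but not to $B_0$. In Lemma 3.3, we instead have $U=\{r,s\}^*\setminus\{r\}$. The root is again its own only $r$-successor, but all other elements of $U$ are now its $s$-successors, and none of them belongs to $A_0$.

Lemma 3.2 never maps the tree into a model, so it does not matter whether a model has the successors that the tree has. This is why the existence of least functional models, their characterization of subsumption, and their generation by infinite runs are not needed. Likewise, Lemma 3.3 does not require its model to be a tree. Each element keeps its own label, so there is no unraveling map to define and no need to transfer matches back and forth along it.

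## 4 The Worst-Case Number of Steps

The bound of Lemma 3.1 is doubly exponential. After their Lemma 3.2, Baader et al. (2022) leave open whether the algorithm always stops in exponential time. We show that it does not, however the steps are chosen.

The construction is adapted from Motik et al. (2009, Section 5.3), who use a binary counter to obtain a doubly exponential derivation in the hypertableau calculus with anywhere blocking. The underlying point is that a blocked node does not inherit what is later derived for its blocker. It becomes unblocked and has to repeat the work.

Let $n\geq1$ and $N=2^n-1$. We use *bit names* $X_i^b$ for $1\le i\le n$ and $b\in\{0,1\}$. If $k\in\{0,\dots,N\}$ has the binary digits $b_1,\dots,b_n$, least significant first, then $\mathsf{bin}(k)$ denotes both the set $\{X_1^{b_1},\dots,X_n^{b_n}\}$ and its conjunction. The TBox $\mathcal T_n$ consists of the following GCIs, for all $t\in\{r,s\}$ and $b\in\{0,1\}$:

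$$
\begin{array}{lrll}
\textbf{G1}& A_0&\sqsubseteq X_1^0\sqcap\dots\sqcap X_n^0\\[2pt]
\textbf{G2}& X_1^1\sqcap\dots\sqcap X_{i-1}^1\sqcap X_i^0&\sqsubseteq\forall t.X_1^0\sqcap\dots\sqcap\forall t.X_{i-1}^0\sqcap\forall t.X_i^1&(1\le i\le n)\\[2pt]
\textbf{G3}& X_i^0\sqcap X_j^b&\sqsubseteq\forall t.X_j^b&(1\le i<j\le n)\\[2pt]
\textbf{G4}& X_1^1\sqcap\dots\sqcap X_n^1&\sqsubseteq B_0\\[2pt]
\textbf{G5}& \forall r.B_0\sqcap\forall s.B_0&\sqsubseteq B_0
\end{array}
$$

This TBox is in normal form and has $O(n^2)$ symbols, counting each name as one symbol.

**Theorem 4.1.** *For every $n\ge1$ and every order $\prec$ as in Section 3, every run of $\mathrm{Subs}(A_0,B_0,\mathcal T_n)$ takes at least $2^{2^n}-1$ steps. This holds even if the run is stopped as soon as $B_0$ enters the label of the root.*

*Proof.* Fix $t\in\{r,s\}$ and $0\le k\le N$. Consider the instances of **G2** and **G3** for $t$ whose left-hand sides use only names from $\mathsf{bin}(k)$. They have the following property:

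> $(\ast)$ If $k=N$, there are no such instances. If $k<N$, the conjuncts of their right-hand sides are exactly the concepts $\forall t.X$ with $X\in\mathsf{bin}(k+1)$.

Indeed, every left-hand side requires a zero bit. If the lowest zero bit of $k$ is at position $i$, then **G2** flips the bits $1,\dots,i$ and **G3** copies the others.

By $(\ast)$, we have $\mathsf{bin}(k)\sqsubseteq_{\mathcal T_n}\forall r.\mathsf{bin}(k+1)\sqcap\forall s.\mathsf{bin}(k+1)$ for $k<N$. Downward induction on $k$, starting with **G4** and using **G5**, gives $\mathsf{bin}(k)\sqsubseteq_{\mathcal T_n}B_0$ for all $k\le N$. Thus $A_0\sqsubseteq_{\mathcal T_n}B_0$ by **G1**. By Theorem 3.1, every run reaches a tree with $B_0$ in its root label. Let $\mathcal Y$ be the first such tree.

Throughout the run, every node $\sigma$ satisfies $|\sigma|\le N$, and all bit names in its label belong to $\mathsf{bin}(|\sigma|)$. This holds initially, and it is preserved by **G2** and **G3** because of $(\ast)$. The GCI **G1** is applied only at the root, since $A_0$ occurs on no right-hand side. Finally, **G4** and **G5** add neither nodes nor bit names.

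Consequently, **G4** is applied only at words of length $N$. If $B_0\in\mathcal Y(\sigma)$ and $|\sigma|<N$, then $B_0$ was added by **G5**, and so it also belongs to $\mathcal Y(\sigma r)$ and $\mathcal Y(\sigma s)$. Starting from the root, we find $B_0$ in the labels of all $2^{N+1}-1=2^{2^n}-1$ words of length at most $N$. Each step adds $B_0$ to at most one label, which proves the bound. ∎

## 5 Conclusions

We have proved termination, soundness, and completeness of the $\mathcal{FL}_o$wer algorithm for general $\mathcal{FL}_0$ TBoxes in normal form, using only a pigeonhole argument, one invariant, and one explicitly defined model. The proof covers every choice of steps and every blocking order that the original algorithm allows.

Since the subsumption problem is in ExpTime, Theorem 4.1 shows that the algorithm is not worst-case optimal. This lower bound concerns the algorithm of Section 3. It makes no claim about variants that reuse results between nodes, or about the performance of the reasoner on application ontologies.
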